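# A SHORT PROOF OF STRONG CONSISTENCY FOR RESILIENT RECURSIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensing systems in the Internet of Things (IoT) must work with data that is noisy and, in part, forged. Chen, Kar, and Moura proposed a recursive estimator for this setting that clips each innovation at a decaying threshold. Their main theorem asserts almost sure convergence, at a polynomial rate, when a strict minority of the sensors is attacked and the noise is i.i.d. with zero mean and finite covariance. This paper derives the theorem from a single one-step inequality, without auxiliary dynamical systems or a preliminary boundedness argument. We require the decay exponents of the weight and the threshold to sum to at most one. The original statement omits this condition, but its proof sketch uses it, and we show that the statement is false without it. The new proof also gives a stronger conclusion: almost surely, the error eventually stays below the threshold. With suitable tuning, this yields every rate exponent below $1/2$, where the original guarantee stops at $1/4$.

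***Index Terms*—** Resilient estimation, sensor attacks, clipping, almost sure convergence

## 1. INTRODUCTION

A city that monitors its air with inexpensive connected devices cannot trust every reading it receives. All of the devices are noisy, and some may be controlled by an adversary who reports whatever values it likes. The fusion center (FC) that gathers the readings has to recover the quantity of interest without knowing which devices to believe.

Chen, Kar, and Moura [1] address this task with a recursion that averages each measurement stream over time and caps its influence at a threshold of order $t^{-\tau_\gamma}$. Their Theorem 1 asserts that, if fewer than half of the sensors are attacked, the error is almost surely $o(t^{-\tau_0})$ for every $\tau_0<\min(\tau_\gamma,\frac12-\tau_\gamma)$. The argument sketched in [1] rests on four lemmas: a bound on averaged noise, an invariance property of a noise-adjusted threshold, a boundedness result for a nonlinear recursion, and a rate result for a linear recursion. It divides the sample paths into two classes and treats them separately.

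Several related works use the same kind of clipping. Reference [2] studies a distributed problem with noiseless measurements and a known bound on the parameter, and it builds a threshold that dominates the error from the first step. References [3] and [4] treat distributed estimation with noise. Like [1], reference [4] bounds the gains of the uncompromised measurements from below and obtains the exponent $\min(\tau_\gamma,\frac12-\tau_\gamma)$. Reference [5] uses decaying thresholds in distributed optimization, and the centered clipping rule of [6] applies an update of the same form to Byzantine robust learning. The present paper concerns only the FC estimator of [1].

In contrast with [1, 4], we never estimate the gains. Clipping does not increase distances, so the noise can be removed from inside the clipping operation at a cost no greater than its own size. All uncompromised sensors then pull in exactly the same direction, and they outnumber the attacked sensors by at least one. This one spare sensor pays for the noise and for the shrinking of the threshold, and it still reduces the error. The resulting inequality replaces Lemmas 2, 3, and 4 of [1] and the division of the sample paths.

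The idea of trapping the error beneath the threshold comes from [2] and from Lemma 4 of [1]. The two lemmas we use are classical, and we include their proofs. The contribution here is the one-step inequality, which shows both that the error enters this region and that it cannot leave.

Section 2 recalls the model, and Section 3 states the algorithm and the theorem. Section 4 contains the entire proof. Section 5 shows by examples that our condition on the decay exponents is necessary and that our range of rates cannot be enlarged. Section 6 concludes.

## 2. BACKGROUND

We use the model of [1] and write $\|\cdot\|$ for the Euclidean norm. At times $t=0,1,\ldots$, each sensor $n\in\{1,\ldots,N\}$ sends the FC the vector

$$y_n(t)=\theta^*+w_n(t)+a_n(t), \tag{1}$$

where $\theta^*\in\mathbb R^M$ is fixed and unknown. For each $n$, the noise vectors $w_n(0),w_n(1),\ldots$ are i.i.d. with zero mean and finite covariance. Different sensors have independent noise.

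The term $a_n(t)$ is the attack. Let $\mathcal N$ be the set of sensors with $a_n(t)=0$ for all $t$, and let $\mathcal A$ be its complement. Neither set is known to the FC. Nothing is assumed about $a_n(t)$ for $n\in\mathcal A$. In particular, it may depend on $\theta^*$ and on the entire noise sequence.

## 3. RESILIENT RECURSIVE ESTIMATION

### 3.1. Estimation Algorithm

The estimator of [1] uses the weights and thresholds

$$\alpha_t=\frac{a}{(t+1)^{\tau_1}},\qquad \gamma_t=\frac{\Gamma}{(t+1)^{\tau_\gamma}}, \tag{2}$$

where $0<a\le\frac1N$, $0<\tau_1\le1$, $\Gamma>0$, and $0<\tau_\gamma<\frac12$. These ranges are assumed throughout. Starting from any $x_0\in\mathbb R^M$, the FC repeats three steps.

1. **Averaging.** It forms $\overline y_n(t)=\frac1{t+1}\sum_{j=0}^t y_n(j)$. With $\overline w_n(t)$ defined likewise, $\overline y_n(t)=\theta^*+\overline w_n(t)$ for $n\in\mathcal N$.

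2. **Clipping.** It passes each innovation $\overline y_n(t)-x_t$ through the map
$$P_t(z)=\min\left(1,\frac{\gamma_t}{\|z\|}\right)z,\qquad P_t(0)=0. \tag{3}$$
The scalar factor is the gain called $K_n(t)$ in [1]. Note that $\|P_t(z)\|=\min(\|z\|,\gamma_t)$.

3. **Update.** It sets
$$x_{t+1}=x_t+\alpha_t\sum_{n=1}^N P_t\big(\overline y_n(t)-x_t\big). \tag{4}$$

### 3.2. Estimation Performance

**Theorem 1.** *Suppose that $|\mathcal A|<N/2$ and $\tau_1+\tau_\gamma\le1$. Then, for every initial estimate and every attack, almost surely*

$$\|x_t-\theta^*\|\le\gamma_t\quad\text{for all sufficiently large }t. \tag{5}$$

*Consequently, for every $0\le\tau_0<\tau_\gamma$,*

$$\mathbb P\left(\lim_{t\to\infty}(t+1)^{\tau_0}\|x_t-\theta^*\|=0\right)=1. \tag{6}$$

This range of $\tau_0$ contains the range $0\le\tau_0<\min(\tau_\gamma,\frac12-\tau_\gamma)$ of [1], and it is strictly larger when $\tau_\gamma>\frac14$. Any exponent $\tau_0<\frac12$ is achieved by taking $\tau_1\le\frac12$ and $\tau_\gamma$ close enough to $\frac12$.

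The hypothesis $\tau_1+\tau_\gamma\le1$ says that $\sum_t\alpha_t\gamma_t=\infty$. It is not printed in the theorem of [1], but the sketch there relies on it: Lemmas 2 and 3 of [1] require an exponent $\delta_1\le1$ and are applied with $\delta_1=\tau_1+\tau_\gamma$. References [4, 5] impose the strict form of the condition explicitly. Example 1 below shows that the printed theorem is false whenever $\tau_1+\tau_\gamma>1$. Theorem 1 therefore covers every choice of weights and thresholds for which the statement in [1] is true.

## 4. PERFORMANCE ANALYSIS

We begin with two standard facts. The first is that projection onto a ball does not increase distances.

**Lemma 1.** *For all $z,z'\in\mathbb R^M$, $\|P_t(z)-P_t(z')\|\le\|z-z'\|$.*

*Proof.* This is clear if either vector is zero. Otherwise, let $p,q$ be their lengths and $\phi$ the angle between them, so that
$$\|z-z'\|^2=(p-q)^2+2pq(1-\cos\phi).$$
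Clipping preserves $\phi$ and replaces $p,q$ by $\min(p,\gamma_t),\min(q,\gamma_t)$. This increases neither $|p-q|$ nor $pq$. □

The second is the strong law of large numbers with a rate, which also appears as Lemma 1 of [1]. It is the only probabilistic step, and we give the textbook argument.

**Lemma 2.** *Almost surely, $\|\overline w_n(t)\|/\gamma_t\to0$ for every $n$.*

*Proof.* Fix $\epsilon>0$ and one coordinate of the noise of one sensor. Let $\sigma^2$ be its variance and $S_k$ the sum of its first $k$ samples. For such sums of independent zero-mean variables, Kolmogorov's maximal inequality [7, Sec. 2.5] states that $\mathbb P(\max_{k\le m}|S_k|\ge\lambda)\le m\sigma^2/\lambda^2$ for all $\lambda>0$. Thus
$$\mathbb P\left(\max_{k\le2^{i+1}}|S_k|\ge\epsilon\,2^{i(1-\tau_\gamma)}\right)\le\frac{2\sigma^2}{\epsilon^2}\,2^{-i(1-2\tau_\gamma)}.$$
The right side is summable in $i$ because $\tau_\gamma<\frac12$. Apply the Borel–Cantelli lemma and, given $k$, take $i$ with $2^i\le k<2^{i+1}$. Almost surely, $|S_k|/k\le\epsilon k^{-\tau_\gamma}$ for all large $k$. Now set $k=t+1$ and intersect these events over all sensors, all coordinates, and $\epsilon=1,\frac12,\frac13,\ldots$ □

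*Proof of Theorem 1.* Let $e_t=\theta^*-x_t$ and $h=|\mathcal N|$. The hypotheses give $|\mathcal A|\le h-1$, $\alpha_th\le1$, and $\tau_1<1$. Fix a sample path on which Lemma 2 holds. There is a time $T$ such that, for all $t\ge T$,

$$\sum_{n=1}^N\|\overline w_n(t)\|\le\frac{\gamma_t}{2},\qquad \gamma_t-\gamma_{t+1}\le\frac{\alpha_t\gamma_t}{4}. \tag{7}$$

The first bound follows from Lemma 2. The second holds because $\gamma_{t+1}/\gamma_t\ge1-\frac1{t+2}$ and, since $\tau_1<1$, eventually $\frac1{t+2}\le\frac{\alpha_t}4$.

Let $t\ge T$, and write (4) as
$$e_{t+1}=e_t-\alpha_thP_t(e_t)-\alpha_td_t,$$
where
$$d_t=\sum_{n\in\mathcal N}\big[P_t(e_t+\overline w_n(t))-P_t(e_t)\big]+\sum_{n\in\mathcal A}P_t\big(\overline y_n(t)-x_t\big).$$
By Lemma 1 and (7), the first sum has norm at most $\gamma_t/2$. The second has norm at most $(h-1)\gamma_t$. Hence

$$\|d_t\|\le\left(h-\tfrac12\right)\gamma_t. \tag{8}$$

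The vector $\alpha_thP_t(e_t)$ points along $e_t$ and is no longer than $e_t$, so

$$\begin{aligned}\|e_t-\alpha_thP_t(e_t)\|&=\|e_t\|-\alpha_th\min(\|e_t\|,\gamma_t)\\&\le\max(\|e_t\|,\gamma_t)-\alpha_th\gamma_t.\end{aligned} \tag{9}$$

The last step is an equality if $\|e_t\|\ge\gamma_t$, and otherwise it reads $(1-\alpha_th)\|e_t\|\le(1-\alpha_th)\gamma_t$. The triangle inequality, (8), and (9) give
$$\|e_{t+1}\|\le\max(\|e_t\|,\gamma_t)-\tfrac12\alpha_t\gamma_t.$$
Subtract $\gamma_{t+1}$ and use the second bound in (7). The excess $u_t=\|e_t\|-\gamma_t$ then satisfies

$$\boxed{\,u_{t+1}\le\max(u_t,0)-\tfrac14\alpha_t\gamma_t\,}\qquad(t\ge T). \tag{10}$$

If $u_t$ were positive for all $t\ge T$, then (10) and $\sum_t\alpha_t\gamma_t=\infty$ would force $u_t\to-\infty$, a contradiction. So $u_t\le0$ at some time $t\ge T$, and (10) keeps it so at every later time. This proves (5). Since $(t+1)^{\tau_0}\gamma_t\to0$ for $\tau_0<\tau_\gamma$, (6) follows. □

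## 5. EXAMPLES

The following examples mark the limits of Theorem 1. They play no part in its proof.

**Example 1 (the condition $\tau_1+\tau_\gamma\le1$ is necessary).** Suppose that $\tau_1+\tau_\gamma>1$. Update (4) moves the estimate by at most $N\alpha_t\gamma_t$, so for all $t$,
$$\|x_t-x_0\|\le R:=N\sum_{j=0}^\infty\alpha_j\gamma_j<\infty.$$
If $\|\theta^*-x_0\|>R$, then $x_t$ converges to $\theta^*$ on no sample path, even in the absence of noise and attacks.

For a concrete case, take the values $N=50$, $a=0.02$, $\Gamma=10$, $\tau_\gamma=0.4$, and $\theta^*=37$ from the simulations in [1]. Choose $x_0=0$ and $\tau_1=1$, which the statement in [1] permits. Then
$$R=10\sum_{k\ge1}k^{-1.4}\le10\left(1+\int_1^\infty s^{-1.4}\,ds\right)=35,$$
so the error never falls below $2$. The simulations in [1] use $\tau_1=0.005$ and are unaffected. For that choice, Theorem 1 gives every exponent below $0.4$, while [1] gives those below $0.1$.

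**Example 2 (a good initial estimate does not remove the condition).** Keep $\tau_1+\tau_\gamma>1$. Take $M=1$, no attack, and Gaussian noise of positive variance at each sensor. Let $x_0$ be any fixed value; by symmetry, assume $x_0\ge\theta^*$. Choose $T$ with $N\sum_{t<T}\alpha_t\gamma_t\ge2R/3$.

With positive probability, every measurement before time $T$ is at least $x_0+R+\Gamma$. On this event, every innovation before time $T$ is at least $\Gamma$ and is clipped to $+\gamma_t$, so $x_T\ge x_0+2R/3$. The remaining steps have total length at most $R/3$. Hence $x_t\ge\theta^*+R/3$ for all $t\ge T$, and almost sure convergence fails even when $x_0=\theta^*$.

**Example 3 (the range of rates is sharp).** Assume the hypotheses of Theorem 1 and $|\mathcal A|\ge1$. Let every attacked sensor always report $\theta^*+v$, where $v$ is a fixed unit vector. On a sample path where Lemma 2 holds, suppose that $\|x_t-\theta^*\|=o(\gamma_t)$.

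Each uncompromised sensor then contributes $o(\gamma_t)$ to the sum in (4). The innovation of each attacked sensor tends to $v$, so its contribution is $\gamma_t(v+o(1))$. Therefore
$$v^{\mathsf T}(x_{t+1}-x_t)=\big(|\mathcal A|+o(1)\big)\alpha_t\gamma_t.$$
Summing gives $v^{\mathsf T}x_t\to\infty$, which contradicts $x_t\to\theta^*$. Under this attack, the event in (6) has probability zero for $\tau_0=\tau_\gamma$.

## 6. CONCLUSION

The consistency of the estimator in [1] reduces to inequality (10): from some time on, any excess of the error over the threshold decreases by amounts whose sum diverges, and once gone it does not return. When fewer than half of the sensors are attacked and $\tau_1+\tau_\gamma\le1$, this gives almost sure convergence with every rate exponent below $\tau_\gamma$. The condition on the decay exponents cannot be dropped, and a single attacked sensor can rule out the exponent $\tau_\gamma$ itself. Our argument uses the fact that all uncompromised sensors observe the same vector. Whether a similar argument shortens the analysis of the heterogeneous, distributed estimators in [3, 4] is not settled here.
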